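# Lifetime Counterfactual Fairness in Reinforcement Learning: A Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual fairness (CF) in reinforcement learning (RL) is a requirement on an individual's whole sequence of decisions. Existing guarantees for learned policies cover one decision at a time. We ask whether a sample whose size does not depend on the horizon can yield a near-optimal policy whose entire action sequence has nearly the same law in every counterfactual world. For stable processes with monotone noise, the answer depends on the bounds $B_k$ on the $k$-th derivatives of the transition function.

If $\log B_k=o(k^2)$, the answer is yes. Our algorithm estimates ranks from the individual's own past and hides the remaining error under a persistent random mask. One version never reads the individual's sensitive attribute. If $\log B_k/k^2\to\infty$, which includes every class of finite smoothness, and the state has at least two coordinates, the answer is no. Over long horizons, a learner with unfairness at most $\varepsilon$ can then be held to an $\varepsilon$ fraction of the optimal fair value.

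## 1 Introduction

RL is increasingly used to allocate a service to the same person many times, as with the weekly counseling calls of the PowerED study [12]. CF asks that this person's treatment be distributed in the same way had their sensitive attribute been different [3]. Wang et al. [2] showed that, when the causal model is known, CF is achieved by acting on the vector of counterfactual states. Zhang et al. [1] identified this vector by conditional quantile matching under monotone noise, and bounded the unfairness of the learned policy at each time step.

A per-step bound says little about a course of treatment. Consider a policy that withholds a service by default, starts it with probability $\varepsilon$ per step in one group only, and continues it for anyone who has received it. Per-step unfairness holds past actions fixed, so it never exceeds $\varepsilon$. Yet one group eventually always receives the service, and the other never does.

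Controlling the whole sequence appears to require a perfect model. Suppose that states are independent and uniform, and that a policy treats those whose state exceeds their group's estimated median. If the two estimates differ at all, some state eventually falls between them. The factual and counterfactual action sequences then differ almost surely. This paper determines when that obstacle can be overcome.

**Related work.** The closest results are those of [1, 2]. They bound per-step unfairness by powers of the estimation errors, under margin and Bellman completeness conditions. These bounds are not summable over time. For single decisions, quantile methods for CF appear in [4, 5], with finite-sample rates in [5]. Aalaila et al. [6] show experimentally that chaos makes counterfactual trajectories unreliable. Our impossibility result has a different cause, since it holds for arbitrarily strong contractions.

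We borrow several ideas. Hiding a function under Gaussian process noise [7], and combining permanent with fresh noise [8], come from differential privacy. Our count of distinguishable histories also underlies the entropy of fading-memory systems [9]. The lower bound uses the strong converse argument of channel coding [10] and a smooth analogue of tabulation hashing [11].

**Contributions.** First, we give a policy that is nearly fair over the entire infinite horizon and nearly optimal, with bounds independent of the discount factor. It needs no margin condition, Bellman completeness or monotone rewards. Second, we show that its fairness can be made independent of the training data and of access to the sensitive attribute. Third, we prove an impossibility theorem for all learners, which places the boundary of learnability at $\log B_k\asymp k^2$.

## 2 Preliminaries

### 2.1 Data Generating Process and Notation

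We use the contextual Markov decision process of [1]. The attribute space $\mathcal Z$ and action space $\mathcal A$ are finite, with at least two elements each. States lie in $[0,1]^M$ and follow
$$S_0=f_0(Z,U_0),\qquad S_t=f(Z,S_{t-1},A_{t-1},U_t).$$
The noises $U_t$ are i.i.d. and independent of $Z$. Their unknown law $\nu$ has uniform marginals, so their coordinates are conditional ranks. Coordinate $i$ of $f_0$ and $f$ depends on the noise only through $U_t^{(i)}$. Rewards lie in $[-1,1]$ and have conditional mean $r(Z,S_t,A_t)$.

A bar denotes a history and $\|\cdot\|$ is the maximum norm. Fix $B\ge|\mathcal Z|$, $L\in(0,1)$ and $B_1,B_2,\ldots\in[2,\infty]$.

**Assumption 1 (Monotonicity and overlap).** As a function of its own noise, each coordinate of $f_0$ and $f$ maps $[0,1]$ onto $[0,1]$ with derivative in $[1/B,B]$. Both $f$ and $r$ are $B$-Lipschitz in the state. The density of $\nu$ and all probabilities $\mathbb P(Z=z)$ are at least $1/B$.

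**Assumption 2 (Stability).** Two trajectories with the same attribute, actions and noises at times $t\ge1$ satisfy $\|s_t-s_t'\|\le BL^t\|s_0-s_0'\|$.

**Assumption 3 (Smoothness).** All partial derivatives of $f$ of order $k$ in $(s,u)$ are bounded by $B_k$. No condition is imposed when $B_k=\infty$.

Let $\mathfrak M$ be the class of models satisfying these assumptions. Positive constants $c,C$ depend only on this class and may change between lines. A *learner* maps $n$ i.i.d. tuples $(Z,S_0,A_0,R_0,S_1)$, with uniformly random $A_0$, to a policy $\hat\pi$. It may use the class and the discount factor.

### 2.2 Lifetime Counterfactual Fairness in RL

A policy $\pi$ chooses $A_t$ from $(Z,\bar S_t,\bar A_{t-1})$ and private randomness. Let $P_z^\pi$ be the joint law of the infinite sequences $(U,A)$ when $Z$ is set to $z$, and let $\mathrm{TV}$ denote total variation distance.

**Definition 1 (Lifetime unfairness).** $\mathrm{LU}(\pi)=\max_{z,z'}\mathrm{TV}(P_z^\pi,P_{z'}^\pi)$.

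The law of $U$ is the same in all worlds. Hence $\mathrm{LU}$ is the average over individuals of the distance between their factual and counterfactual treatment distributions.

Let $\Delta_t$ be the largest, over $z,z'$, expected TV distance between the two decision distributions at time $t$, with noises and past actions held fixed. This is the per-step criterion of [1, 2], up to the choice of norm. The triangle inequality and stepwise coupling give
$$\tfrac12\sup_t\Delta_t\le\mathrm{LU}(\pi)\le\sum_t\Delta_t.$$
Thus $\mathrm{LU}(\pi)=0$ exactly when $\pi$ satisfies their definition of CF almost surely at all times.

The normalized value and the suboptimality gap are
$$J_\gamma(\pi)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^tR_t,\qquad SG_\gamma(\pi)=\big(J_\gamma^*-J_\gamma(\pi)\big)_+,$$
where $J_\gamma^*$ is the supremum of $J_\gamma$ over policies with $\mathrm{LU}=0$.

## 3 Masked Self-Calibrated Distribution Mapping

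The method has two parts. A *preprocessor* releases noisy ranks $W_t$. A *controller* chooses $A_t$ from $(\bar W_t,\bar A_{t-1})$ alone.

From the training data we take estimates $\hat f_0,\hat f,\hat r$ that satisfy the conditions on $f_0,f,r$ in Assumptions 1–2, together with estimates of $\nu$ and the group probabilities. Let $\delta$ be the largest of their errors, measured in the 1-Wasserstein distance for $\nu$ and in the supremum norm otherwise.

**Preprocessor.** The parameters are a power of two $t_0$ and $\sigma\in(0,\infty]$. Let $G_t$ be i.i.d. standard Gaussian vectors.

For $t<t_0$, invert $\hat f_0$ or $\hat f$ at the observed state to get $\hat U_t$, and release $W_t=\hat U_t+\sigma G_t$. If $\sigma=\infty$, release $W_t=0$ instead.

Later times are split into epochs $[T,2T)$, with $T=t_0,2t_0,\ldots$. In epoch $T$, let $\ell$ be the largest integer such that
$$N:=(|\mathcal A|h^{-M})^{\ell+1}\le T^{1/30},\qquad\text{where } h=1/\lceil L^{-\ell}\rceil .$$
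Put $m=\lceil T\sqrt h\rceil$ and $d=\lfloor h^{-1/(32(M+1))}\rfloor$. Each epoch has three steps.

1. *Calibrate.* For $T\le t<T+m$, release $W_t=0$, override the controller with a uniformly random action, and draw $Y_t\sim\mathrm{Unif}[0,1]$. For each coordinate $i$ and action $a$, use the times with $A_t=a$ to regress $\mathbf 1\{S_{t+1}^{(i)}\le Y_t\}$ on $(S_t,Y_t)$. Use least squares over polynomials of degree less than $d$ in each variable. Call the resulting vector of conditional distribution functions $\hat F$.

2. *Label.* Compute ranks $\hat U_\tau=\hat F(S_{\tau-1},A_{\tau-1},S_\tau)$. Divide the real line into bins with cut points $h,2h,\ldots,1-h$. The label $\hat c_t$ lists the bins of all coordinates of $\hat U_{t-\ell},\ldots,\hat U_t$ and the actions $A_{t-\ell-1},\ldots,A_{t-1}$. There are $N$ labels.

3. *Mask.* Once per epoch, draw a table $\Xi$ with an independent $\mathcal N(0,T^{-2/3}I)$ entry for each label. For $T+m\le t<2T$, release
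$$W_t=\hat U_t+\Xi(\hat c_t)+\sqrt h\,G_t .$$

Calibration leaves an error slightly larger than $T^{-1/2}$, which fresh noise cannot hide for $T$ steps. Most of this error is a function of the label, so the table absorbs it. Fresh noise hides the rest.

**Greedy controller.** The augmented MDP of [2] has state $\tilde S_t=(S_t^{Z\leftarrow z})_{z\in\mathcal Z}$ and reward $\tilde r(\tilde s,a)=\sum_z\mathbb P(Z=z)r(z,s^z,a)$. Let $\hat Q$ be the unnormalized optimal Q function of its estimated version. The greedy controller simulates $\hat{\tilde S}_t$ by driving $\hat f_0,\hat f$ with $[W_t]$, the projection of $W_t$ onto $[0,1]^M$. It chooses an action maximizing $\hat Q(\hat{\tilde S}_t,\cdot)$.

## 4 Theoretical Analysis

Define the horizon-free minimax risk
$$\mathcal R_n=\sup_{\gamma\in(0,1)}\ \inf_{\hat\pi}\ \sup_{\mathfrak M}\ \mathbb E\big[\mathrm{LU}(\hat\pi)+SG_\gamma(\hat\pi)\big],$$
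and write $\psi(t)=e^{-c\sqrt{\log t}}$.

**Theorem 1 (Smoothness threshold).**

*(a) If all $B_k$ are finite and $\log B_k=o(k^2)$, then $\mathcal R_n\le C\psi(n)$, which tends to zero.*

*(b) If $M\ge2$ and $\log B_k/k^2\to\infty$, then $\mathcal R_n\ge1/3$ for every $n$.*

Part (a) includes the analytic and Gevrey classes, where $B_k=C^k(k!)^s$. Part (b) includes every class of finite smoothness. The theorem follows from the next three results.

**Theorem 2 (Lifetime unfairness bound).** *Under the condition of Theorem 1(a), for every $t_0\ge C$, every $\sigma$ and every controller, the resulting policy satisfies*
$$\mathrm{LU}(\hat\pi)\le C\big\{\delta\sqrt{t_0}/\sigma+\psi(t_0)\big\}.$$

**Theorem 3 (Suboptimality gap bound).** *Under the same conditions, for every $\gamma\in(0,1)$, the greedy controller gives*
$$SG_\gamma(\hat\pi)\le C\big\{\delta+\delta\sqrt{t_0}/\sigma+(1-\gamma^{t_0})\min(\sigma,1)+\psi(t_0)\big\}.$$

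With $\sigma=\infty$, the policy never reads $Z$, and $\mathrm{LU}\le C\psi(t_0)$ however poor the training data are. The proof compares every mechanism in the class with one reference process, so this bound also protects unrecorded attributes that satisfy the same assumptions. The gap is at most $C\{\delta+t_0(1-\gamma)+\psi(t_0)\}$. Over long horizons, unfairness can therefore be made arbitrarily small at a fixed sample size while the gap stays of order $\delta$.

**Remark 1 (Parametric models).** Suppose in addition that the maps $f(z,\cdot)$ lie in a known set that has an $h$-net of size at most $(B/h)^p$ in the supremum norm for all $h\le1$. This holds for linear quantile regression with bounded features and coefficients. With the mask of Appendix A.4, Theorems 1(a), 2 and 3 hold with the polynomial rate $\psi(t)=t^{-c}$, where constants also depend on $p$.

For the converse, fix a surjection $\chi:\mathcal A\to\{-1,1\}$. Let $\mathcal M^\circ$ be the model with equally likely groups, uniform $\nu$, and
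$$S_t=U_t,\qquad R_t=\chi(A_t)\,(2S_t^{(2)}-1).$$
Here $J_\gamma^*=1/2$, while a policy that ignores the state has value zero.

**Theorem 4 (Exact limit beyond the threshold).** *Assume the conditions of Theorem 1(b), and fix $n$ and $\varepsilon\in[0,1]$. Let $\Pi_\varepsilon$ be the set of learners with $\sup_{\mathfrak M}\mathbb E\,\mathrm{LU}(\hat\pi)\le\varepsilon$. In $\mathcal M^\circ$,*
$$\lim_{\gamma\to1}\ \sup_{\hat\pi\in\Pi_\varepsilon}\mathbb E\,J_\gamma(\hat\pi)=\varepsilon/2 .$$

One coin toss per individual attains this limit. With probability $\varepsilon$, always choose $\chi(A_t)=\operatorname{sign}(2S_t^{(2)}-1)$. Otherwise, play a fixed action.

**Why the threshold is $k^2$.** The following is intuition only. If $\log B_k\approx ak^2$, the model can contain oscillations of amplitude $T^{-1/2}$ at frequencies up to $\log^2\omega\approx2a\log T$. Locating the state to within $1/\omega$ takes about $\log\omega$ past ranks. This gives $e^{\Theta(\log^2\omega)}=T^{\Theta(a)}$ distinguishable histories. For small $a$, histories recur within $T$ steps and a table can absorb the error. For large $a$, they do not recur, and the error behaves like independent noise.

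## 5 Conclusion

Estimation error need not accumulate into counterfactual unfairness. In sufficiently smooth stable models, a learned policy can be nearly optimal and nearly fair for an individual's whole life. Beyond the threshold, no learner achieves both uniformly in the horizon.

**Limitations.** We retain monotone state noise and add stability. As in [1, 2], fairness compares distributions over the policy's randomness. The constants are not tuned for short studies, and we report no experiments. The impossibility result concerns lifetime unfairness and does not contradict per-step guarantees.

**Directions for future research.** The critical case $\log B_k\asymp k^2$, the converse for scalar states, and the optimal rate in Theorem 1(a) are not settled here.

## Appendix A: Proofs of Theorems

### A.1 Proof of Theorem 2

Suppose $s_t'$ obeys the recursion of $s_t$ up to an error $\eta_t$ at step $t$, with $\eta_0=\|s_0'-s_0\|$. Switching between the recursions one step at a time and applying Assumption 2 gives
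$$\|s_t'-s_t\|\le B\sum_{\tau\le t}L^{t-\tau}\eta_\tau. \tag{1}$$
For $T\ge C$, the epoch parameters satisfy
$$N\le T^{1/30},\qquad T^{-1/60}\le h\le e^{-c\sqrt{\log T}},\qquad L^\ell\le2h,\qquad \ell\le C\log T. \tag{2}$$
Fix the attribute $z$ and put $\beta=T^{-1/2}h^{-3/8}$.

**Lemma A1 (Calibration).** *In each epoch, with probability at least $1-1/T$, the rank error*
$$e(s,a,u)=\hat F(s,a,f(z,s,a,u))-u$$
*is bounded by $\beta$ and is $\beta$-Lipschitz in $(s,u)$.*

*Proof.* Fix a coordinate and an action. The true distribution function $F(s,\cdot)$ is the inverse of $f(s,\cdot)$, so $F_y=1/f_u$ and $F_s=-f_s/f_u$, evaluated at $u=F(s,y)$.

By induction, a derivative of $F$ of order $k$ is a sum of at most $(10k)^k$ terms $\pm f_u^{-b}\prod_j\partial^{\alpha_j}f$, with $b\le2k$ and $\sum_j|\alpha_j|\le3k$. For every $\eta>0$ we have $B_j\le C_\eta e^{\eta j^2}$ with $C_\eta\ge1$. Each term is therefore at most $B^{2k}C_\eta^{3k}e^{9\eta k^2}$. Hence the derivatives of $F$ of order at most $k$ have a bound $B_k'$ with $\log B_k'=o(k^2)$.

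*Approximation.* Expand $F$ in tensor Chebyshev polynomials. Substitute cosines and integrate by parts $k$ times in the variable of largest degree. By Faà di Bruno's formula, a coefficient with largest degree $j$ is at most $Ck^kB_k'j^{-k}$. The corresponding polynomial has $C^1$ norm at most $Cj^2$. For $k\ge M+4$, truncation to degrees below $d$ thus gives a polynomial $P$ with
$$\|F-P\|_{C^1}\le Ck^kB_k'\,d^{M+3-k}.$$
Take $k=\lceil\log T/\log d\rceil+M+3$, which is $O(\sqrt{\log T})$ by (2). The bound becomes $T^{-1+o(1)}$.

*Estimation.* Let $\phi$ be the orthonormal tensor Legendre basis on $[0,1]^{M+1}$. It has $D=d^{M+1}\le h^{-1/32}$ elements, and $\|\phi\|_2\le D$ pointwise. By Markov's inequality for polynomial derivatives, $\|v^\top\phi\|_{C^1}\le CD^2\|v\|_2$.

Given the past, $(S_t,Y_t)$ has density at least $B^{-M-1}$ and $A_t$ is uniform. The conditional mean of $\phi\phi^\top\mathbf 1\{A_t=a\}$ is therefore at least $cI$. Apply Azuma's inequality entrywise. With probability at least $1-1/T$, the following hold for all coordinates and actions:

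- The empirical Gram matrix is within $CD^3\sqrt{\log T/m}=o(1)$, in operator norm, of the average of these conditional means.
- The average of $\phi\,\mathbf 1\{A_t=a\}$ times the regression noise has Euclidean norm at most $CD^{3/2}\sqrt{\log T/m}$.

The normal equations then give
$$\|\hat F-F\|_{C^1}\le CD^{7/2}\sqrt{\log T/m}\le C\beta h^{1/64}\sqrt{\log T}=o(\beta).$$
Finally, $e(s,a,u)=(\hat F-F)(s,a,f(z,s,a,u))$ and $f$ is Lipschitz. ∎

Define the *reference process* by running the same algorithm with $U_t$ in place of $\hat U_t$ everywhere, including in the labels. Write $c_t$ for the label formed from the true ranks. The reference law of $(U,W,A)$ does not depend on $z$, $f_0$ or $f$.

**Lemma A2 (Masking).** *Condition on $U$ and on everything the algorithm has generated before time $T+m$. Consider the actual and reference continuations of $(W_t,A_t)$ for $T+m\le t<2T$. Their expected TV distance is at most $Ch^{1/8}$.*

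*Proof.* The conditioning fixes $\hat F$. Assume the event of Lemma A1, and write $e_t=\hat U_t-U_t$.

By (1) and (2), a label determines $A_{t-1}$ exactly and $(S_{t-1},U_t)$ to within $Ch$. For each label $c$, pick one path with that label and let $\bar e(c)$ be the value of $e$ at its last step. For every action sequence,
$$\|\bar e(c)\|\le\beta,\qquad\|e_t-\bar e(c_t)\|\le C\beta h .$$
With $\Xi'=\Xi+\bar e$, the actual output is
$$W_t=U_t+\Xi'(c_t)+H_t+\sqrt h\,G_t,\qquad H_t=e_t-\bar e(c_t)+\Xi(\hat c_t)-\Xi(c_t).$$
Compare the actual law of $(\Xi',W,A)$ with the reference law of $(\Xi,W,A)$. The controller is the same in both, so the chain rule for relative entropy gives
$$\mathrm{KL}\le\tfrac12MN\beta^2T^{2/3}+\frac1{2h}\sum_t\mathbb E\|H_t\|_2^2 .$$

The labels $\hat c_t$ and $c_t$ can differ only when one of the $M(\ell+1)$ true ranks in the window is within $\beta$ of a cut point. The number of such times depends only on $U$ and has mean at most $CT\ell\beta/h$. Also $\mathbb E\max_c\|\Xi(c)\|_2^2\le MN^2T^{-2/3}$. The expectation of $\mathrm{KL}$ on the event of Lemma A1 is thus at most
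$$C\big(N\beta^2T^{2/3}+T\beta^2h+N^2T^{1/3}\ell\beta h^{-2}\big).$$
The middle term equals $h^{1/4}$. By (2), the other two are $O(T^{-1/20})$, while $h^{1/4}\ge T^{-1/240}$. Pinsker's and Jensen's inequalities bound the expected TV distance by $Ch^{1/8}+1/T$. ∎

*Proof of Theorem 2.* For $t<t_0$ we have $\|\hat U_t-U_t\|\le B\delta$. By the chain rule and Pinsker's inequality, the actual and reference processes are within $C\delta\sqrt{t_0}/\sigma$ on this interval.

Couple the two processes with the same $U$. While their outputs agree, use the same calibration actions and couple each remaining block maximally. By Lemma A2, the probability that they ever disagree is at most
$$C\delta\sqrt{t_0}/\sigma+C\sum_{T=t_0,2t_0,\ldots}h_T^{1/8}\ \le\ C\{\delta\sqrt{t_0}/\sigma+\psi(t_0)\}. \tag{3}$$
The reference law is the same for every $z$, so the triangle inequality completes the proof. ∎

### A.2 Proof of Theorem 3

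Let $\hat V=\max_a\hat Q(\cdot,a)$. Fix any rule that maps past noises to actions. By Assumption 2, its return in the estimated model is $B^2/(1-L)$-Lipschitz in the initial augmented state. Taking suprema shows that $\hat Q$ and $\hat V$ are $C$-Lipschitz for every $\gamma$. Consequently $0\le\hat V-\hat Q\le C$, and under the true model
$$\big|\tilde r(\tilde s,a)+\gamma\,\mathbb E[\hat V(\tilde S_{t+1})\mid\tilde S_t=\tilde s,A_t=a]-\hat Q(\tilde s,a)\big|\le C\delta .$$

Consider a non-anticipating action process for which the law of $(U,A)$ is the same in all groups. Exactly fair policies and the reference process have this property. Telescoping shows that its value is within $C\delta$ of
$$(1-\gamma)\,\mathbb E\hat V(\tilde S_0)-(1-\gamma)\sum_t\gamma^t\,\mathbb E\big[\hat V(\tilde S_t)-\hat Q(\tilde S_t,A_t)\big]. \tag{4}$$
In particular, $J_\gamma^*\le(1-\gamma)\mathbb E\hat V(\tilde S_0)+C\delta$.

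For the reference process, put $w_t=1$ at calibration times and $w_t=\mathbb E\|[W_t]-U_t\|$ otherwise. At a greedy step, the bracket in (4) is at most $C\|\hat{\tilde S}_t-\tilde S_t\|$. By (1), its mean is at most $C\sum_{\tau\le t}L^{t-\tau}(\delta+w_\tau)$, and this bound holds trivially at calibration times. The reference process therefore has gap at most
$$C\delta+C(1-\gamma)\sum_t\gamma^tw_t .$$

Times before $t_0$ contribute at most $C(1-\gamma^{t_0})\min(\sigma,1)$. The sum of $w_t$ over epoch $T$ is at most
$$m+CT(\sqrt h+NT^{-1/3})\le CT\sqrt h .$$
Hence $\sum_{t_0\le t<t'}w_t\le Ct'\psi(t_0)$ for every $t'$. The weights $(1-\gamma)\gamma^t$ are a mixture of uniform distributions on initial segments, so later times contribute at most $C\psi(t_0)$.

Finally, the actual and reference values differ by at most twice the bound (3). ∎

### A.3 Proof of Theorem 4

The coin toss described after the theorem belongs to $\Pi_\varepsilon$ and has value $\varepsilon/2$. It remains to prove the upper bound.

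We hide an index $j$ in the mechanism of one group, too faintly to be recovered from that group's states. We then show that the actions of a profitable policy in the other world would make $j$ recoverable. The two worlds must therefore have different action laws.

#### A.3.1 Construction

Fix $\rho\in(0,1/2)$ and a large $\Lambda$. Put
$$y_*=\Lambda^2/12+\Lambda^{3/2},\qquad q=\lceil\Lambda e^{y_*}\rceil .$$
Limits are taken as $T\to\infty$ with $n,\rho,\Lambda$ fixed, and they are uniform over learners. In this section, $\ell=\lfloor\sqrt{\log T}\rfloor$.

For each $a>0$ there is $c_a>0$ with $B_k\ge c_ae^{ak^2}$ for all $k$. Choose an integer $\kappa=\kappa(T)\to\infty$ so slowly that $\kappa^4\le\ell$ and $c_{4\kappa^6}\ge e^{-\ell}$. Set
$$\lambda=e^{-\kappa^2},\qquad\omega=e^{\kappa^3\ell},\qquad\alpha=\Lambda/\sqrt T,\qquad b(u)=u(1-u).$$
Let $p_\theta(u)=e^{-\ell}\sum_{d=0}^{\kappa\ell}\theta_du^d$. The $\theta_d$ are independent, and each is the average of $\ell$ independent $\mathrm{Unif}[-1,1]$ variables. Independently, let $j$ be uniform on $\{1,\ldots,q\}$.

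Write $u_t,v_t$ for the first two noise coordinates, and fix groups $z\ne z'$. The model $\mathcal M_{\theta,j}$ agrees with $\mathcal M^\circ$, except that the first two state coordinates of group $z'$ follow
$$X_t=u_t+b(u_t)\{\lambda X_{t-1}+p_\theta(u_t)\},\qquad V_t=v_t+\alpha\,b(v_t)\cos(j\omega X_{t-1})\qquad(t\ge1). \tag{5}$$

These models belong to $\mathfrak M$ for large $T$. Indeed, the three perturbation terms have $k$-th derivatives bounded respectively by
$$2\lambda,\qquad2e^{-\ell}(\kappa\ell+2)^{k+1},\qquad2\alpha(q\omega)^k.$$
The second is at most $e^{k^2-\ell+O(\log^2\ell)}$. The third is at most
$$2\Lambda e^{-\ell^2/2+2\kappa^3\ell k}\le2\Lambda e^{-\ell^2/4}e^{4\kappa^6k^2}.$$
All three are thus at most $B_k/6$ for every $k$, once $T$ is large. At $k=1$ they tend to zero, which gives Assumptions 1 and 2.

#### A.3.2 Near Independence of the Phases

For $t\ge2\ell$, let $I_t=\{t-2\ell+1,\ldots,t\}$. Call $t$ *good* if
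$$\prod_{\tau\in I_t}b(u_\tau)\ge e^{-8\ell}\qquad\text{and}\qquad\prod_{\tau'\in I_t\setminus\{\tau\}}|u_\tau-u_{\tau'}|\ge e^{-8\ell}\quad\text{for all }\tau\in I_t .$$
For uniform $u$ and any $y$, both $\mathbb E\,b(u)^{-1/2}$ and $\mathbb E|u-y|^{-1/2}$ are at most $\pi$. By Markov's inequality, $t$ fails to be good with probability at most $(2\ell+1)\pi^{2\ell}e^{-4\ell}\to0$.

**Lemma A3.** *Fix $k$. With probability tending to one over $(u_t)$, every nonzero integer vector $(n_t)$ supported on good times $t\le T$, with $\sum_t|n_t|\le k$, satisfies*
$$\Big|\mathbb E_\theta\exp\Big(\mathrm i\,\omega\sum_tn_tX_t\Big)\Big|\le T^{-k}.$$

*Proof. Step 1: an isolated rank.* Let $\mathcal T$ be a nonempty set of at most $k$ times in $[2\ell,T]$. Put $t_1=\min\mathcal T$, $I=\bigcup_{t\in\mathcal T}I_t$ and $\eta=e^{-\kappa\ell}$. Call $\tau\in I$ *isolated* if $|u_\tau-u_{\tau'}|>\eta$ for all other $\tau'\in I$.

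Reveal the ranks indexed by $I$ one at a time, with the $\ell$ indices in $(t_1-\ell,t_1]$ last. Call one of these last indices a *repeat* if its rank falls within $\eta$ of a rank already revealed. This has conditional probability at most $4k\ell\eta$.

Suppose none of the $\ell$ indices is isolated. Then each non-repeat among them lies within $\eta$ of a later repeat. Non-repeats are more than $\eta$ apart, so each repeat serves at most two of them. There are therefore at least $\ell/3$ repeats. A union bound over all $\mathcal T$ gives probability at most
$$T^k\,2^\ell(4k\ell\eta)^{\ell/3}\to0 .$$
So we may assume that every $\mathcal T$ has an isolated index $\tau_*\in(t_1-\ell,t_1]$.

*Step 2: a polynomial that detects it.* Let $\mathcal T$ be the support of $(n_t)$. By (5), $\sum_tn_tX_t$ is a term free of $\theta$ plus $\mathcal L(p_\theta)$, where
$$\mathcal L(P)=\sum_tn_t\sum_{\tau=1}^tw_{t,\tau}P(u_\tau),\qquad w_{t,\tau}=\lambda^{t-\tau}\prod_{\tau'=\tau}^tb(u_{\tau'}).$$
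Take $P(u)=\prod_{\tau\in I\setminus\{\tau_*\}}(u-u_\tau)$. Its degree is at most $2k\ell\le\kappa\ell$. It is bounded by $1$ on $[0,1]$, and its coefficients have absolute sum at most $4^{k\ell}$.

We bound $|P(u_{\tau_*})|$ window by window. A good window containing $\tau_*$ contributes at least $e^{-8\ell}$. In any other good window, let $u_{\tau_0}$ be the rank nearest to $u_{\tau_*}$. Then $|u_{\tau_*}-u_\tau|\ge|u_{\tau_0}-u_\tau|/2$ for all $\tau$ in that window, so the window contributes at least $\eta\,4^{-\ell}e^{-8\ell}$. Counting overlapping factors twice only lowers the product. Hence
$$|P(u_{\tau_*})|\ge(\eta e^{-10\ell})^k .$$

The coefficient of $P(u_{\tau_*})$ in $\mathcal L(P)$ has absolute value at least $(1-k\lambda)w_{t_1,\tau_*}\ge\frac12\lambda^\ell e^{-8\ell}$. Every other nonzero term has $\tau\notin I$, and so $t-\tau\ge2\ell$. Since $\lambda^\ell=e^{-\kappa^2\ell}$ and $\kappa\to\infty$,
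$$|\mathcal L(P)|\ge\tfrac12\lambda^\ell e^{-8\ell}(\eta e^{-10\ell})^k-2k\lambda^{2\ell}\ge4^{k\ell}\lambda^{2\ell}.$$
Thus $|\mathcal L(u^d)|\ge\lambda^{2\ell}$ for some monomial of degree $d\le\kappa\ell$.

*Step 3: integration over $\theta_d$.* The coefficient $y$ of $\theta_d$ in the phase satisfies $|y|\ge\omega e^{-\ell}\lambda^{2\ell}\ge\ell e^{\kappa\ell}$. The expectation is therefore bounded in modulus by
$$\left|\frac{\sin(y/\ell)}{y/\ell}\right|^\ell\le e^{-\kappa\ell^2}\le T^{-k}.\qquad∎$$

Write $\zeta_t^i=\cos(i\omega X_{t-1})$ for $1\le i\le q$, and $\mathcal G=\{t\le T:t-1\text{ is good}\}$. Expand cosines into exponentials. By Lemma A3, given $(u_t)$, every mixed moment of fixed order of $(\zeta_t^i)_{t\in\mathcal G}$ matches the one obtained from independent uniform angles, up to any fixed power of $1/T$. This has two consequences.

First, a second moment calculation and $|\mathcal G|/T\to1$ give
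$$\frac1T\sum_{t\in\mathcal G}\zeta_t^i\zeta_t^{i'}\to\tfrac12\mathbf 1\{i=i'\}\quad\text{in probability.} \tag{6}$$
The same holds for the sum over $1\le t\le T$.

Second, let $|g_t|\le2$ be numbers not depending on $\theta$, with $T^{-1}\sum_tg_t^2\le\mu$. For fixed $y>0$, uniformly in $(g_t)$,
$$\mathbb P_\theta\Big(\Big|T^{-1/2}\sum_{t\in\mathcal G}g_t\zeta_t^i\Big|\ge y\Big)\le4e^{-y^2/\mu}+o(1). \tag{7}$$
Indeed, the cosine of a uniform angle is symmetric, and its even moments are at most those of $\mathcal N(0,1/2)$. The $2k$-th moment of the normalized sum is therefore at most $(2k-1)!!\,(\mu/2)^k+o(1)$. Now use $(2k-1)!!\le\sqrt2\,(2k/e)^k$ and Markov's inequality with $k=\lfloor y^2/\mu\rfloor$.

#### A.3.3 Main Argument

Take a learner in $\Pi_\varepsilon$ and train it on data from $\mathcal M^\circ$, independently of $(\theta,j)$. Let $\mathsf P$ and $\mathsf Q$ be the laws of $(\theta,j,U,A)$ when its policy is run in $\mathcal M_{\theta,j}$ with attribute $z'$ and $z$, respectively.

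The transition densities of $\mathcal M_{\theta,j}$ tend uniformly to one. Its training sample is thus within $o(1)$ in TV of that of $\mathcal M^\circ$. By convexity of TV,
$$\mathrm{TV}(\mathsf P,\mathsf Q)\le\varepsilon+o(1). \tag{8}$$

Under both laws, define $X,V$ from $(\theta,j,U)$ by (5), with $(X_0,V_0)=(u_0,v_0)$. Put $x_t=2v_t-1$ and
$$\Gamma_i=T^{-1/2}\sum_{t\in\mathcal G}\zeta_t^i\,\{2V_t-1-\rho\,\chi(A_t)\},\qquad\hat\jmath=\arg\max_{i\le q}\Gamma_i .$$

*Under $\mathsf P$, the index is not recovered.* Here the actions depend on $j$ only through $V$. Let $\mathsf P_0$ be the corresponding law of $(\theta,j,u,V,A)$ up to time $T$ when $\alpha=0$. Then $\mathsf P_0(\hat\jmath=j)=1/q$. Since $\partial V_t/\partial v_t=1-\alpha\zeta_t^jx_t$, the log-likelihood ratio of these variables is
$$-\sum_{t=1}^T\log(1-\alpha\zeta_t^jx_t)=\alpha\sum_t\zeta_t^jx_t+\frac{\alpha^2}2\sum_t(\zeta_t^jx_t)^2+o(1).$$
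The $x_t$ are i.i.d., independent of $\zeta$, with mean zero and variance $1/3$. The first term therefore has mean zero and variance at most $\Lambda^2/3$. By (6), the second tends to $\Lambda^2/12$ in probability. Split according to whether the log-likelihood ratio exceeds $y_*$. Chebyshev's inequality gives
$$\mathsf P(\hat\jmath=j)\le1/\Lambda+e^{y_*}/q+o(1)\le2/\Lambda+o(1). \tag{9}$$

*Under $\mathsf Q$, a positive reward reveals the index.* Here $(U,A)$ is independent of $(\theta,j)$ and has its law in group $z$ of $\mathcal M^\circ$. The average reward is $\bar R=T^{-1}\sum_{t=1}^T\chi(A_t)x_t$. Put $g_t=x_t-\rho\chi(A_t)$. By (5), (6) and $\mathbb E\,b(v_t)=1/6$,
$$\Gamma_i=T^{-1/2}\sum_{t\in\mathcal G}g_t\zeta_t^i+\frac\Lambda6\mathbf 1\{i=j\}+o_{\mathsf Q}(1).$$
On the event $\bar R\ge\rho$,
$$\frac1T\sum_{t=1}^Tg_t^2=\frac1T\sum_{t=1}^Tx_t^2-2\rho\bar R+\rho^2\le\frac13-\rho^2+o_{\mathsf Q}(1).$$
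Outside an event of vanishing probability, we can therefore condition on $(U,A,j)$ and apply (7) with $\mu=1/3-\rho^2/2$. Use $y=\sqrt\Lambda$ for $i=j$, and $y=\Lambda/6-2\sqrt\Lambda$ for $i\ne j$. This gives
$$\mathsf Q(\bar R\ge\rho,\ \hat\jmath\ne j)\le4e^{-\Lambda/\mu}+4q\,e^{-(\Lambda/6-2\sqrt\Lambda)^2/\mu}+o(1). \tag{10}$$
As $\Lambda\to\infty$, we have $\log q\sim\Lambda^2/12$, whereas $(\Lambda/6-2\sqrt\Lambda)^2/\mu\sim\Lambda^2/(12-18\rho^2)$. Both explicit terms in (10) thus tend to zero.

Combine (8)–(10), and let $T\to\infty$ and then $\Lambda\to\infty$. We obtain
$$\limsup_{T\to\infty}\ \sup_{\Pi_\varepsilon}\ \mathsf Q(\bar R\ge\rho)\le\varepsilon .$$
Also $\bar R\le T^{-1}\sum_t|x_t|$, which tends to $1/2$ in $L^1$. Hence $\mathbb E\bar R\le\rho+\varepsilon/2+o(1)$ uniformly over $\Pi_\varepsilon$, for every $z$ and every small $\rho$. The value $J_\gamma$ is a mixture of such averages, up to a negligible shift of one time step, with weights escaping to $T=\infty$ as $\gamma\to1$. This proves the upper bound. ∎

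### A.4 Proofs of Theorem 1 and Remark 1

*Theorem 1(a).* Divide the state space into cubes of side about $n^{-1/(2M)}$. With probability $1-O(1/n)$, each combination of group, action and cube contains at least $c\sqrt n$ training tuples. The Dvoretzky–Kiefer–Wolfowitz and Hoeffding inequalities, with Assumption 1, show that empirical quantiles, means and frequencies estimate $f_0,f,r$ and the group probabilities to within $Cn^{-c}$.

Replacing the estimated functions by nearest ones satisfying Assumptions 1–2 at most doubles the error. The empirical law of the estimated initial ranks has expected 1-Wasserstein distance at most $Cn^{-c}$ from $\nu$. Thus $\mathbb E\delta\le Cn^{-c_1}$ for some $c_1>0$. Apply Theorems 2 and 3 with $t_0\asymp n^{c_1}$ and $\sigma=n^{-c_1/4}$.

*Theorem 1(b).* Suppose $\mathcal R_n<\varepsilon<1/3$. For every $\gamma$, some learner in $\Pi_\varepsilon$ then has expected value at least $1/2-\varepsilon$ in $\mathcal M^\circ$. Since $1/2-\varepsilon>\varepsilon/2$, this contradicts Theorem 4.

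*Remark 1.* Use one independent table for each element $g$ of the $h$-net, and let $\Xi$ be their sum. Given a label, run $g$ for $\ell$ steps from the zero state, using the label's actions and bin midpoints in $[0,1]$. Index the table of $g$ by the bins of the resulting state, the bins of the last rank, and the last action.

There are $N\le(B/h)^p|\mathcal A|h^{-2M}$ entries in total. Choose the largest $\ell$ for which this bound is at most $T^{1/30}$. Then (2) holds, and $h\le CT^{-c}$.

Let $g$ be the net element nearest to the true mechanism. By (1), its index determines $(S_{t-1},U_t)$ to within $Ch$. In Lemma A2, shift only the table of this $g$. The bound $\mathbb E\max_c\|\Xi(c)\|_2^2\le MN^2T^{-2/3}$ still holds by the Cauchy–Schwarz inequality. The rest of A.1 and A.2 is unchanged, and now $\sum_Th_T^{1/8}\le Ct_0^{-c}$. ∎
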